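# Learning Ising models from self-censored samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning an Ising model when each entry of each sample is missing with an unknown probability that depends on the entry's own value. Existing efficient algorithms for missing data require the missingness to be independent of the sample. We give an algorithm that estimates all interactions of a bounded-width model on $n$ variables to accuracy $\varepsilon$ from $O(\varepsilon^{-2}\log n)$ self-censored samples, in time nearly quadratic in $n$. This rate is optimal even for complete data. It also improves on the $O(\varepsilon^{-4}\log n)$ bound of Goel, Kane and Klivans for known, value-independent rates. The missingness rates cannot be estimated in general. We instead construct weights whose error at each variable is inversely proportional to its strongest interaction, and show that this suffices. We extend the approach to higher-order Markov random fields, and prove that learning becomes impossible or intractable when missingness may depend on other entries.

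## 1 Introduction

An Ising model describes the dependence among $n$ binary variables through a weighted graph. Recovering this graph from samples is a basic problem in unsupervised learning, with applications in genetics, neuroscience and psychometrics. With complete samples, $O(\log n)$ observations and $\tilde O(n^2)$ time suffice, without any assumption of correlation decay (Bresler, 2015; Klivans and Meka, 2017).

Real samples are often incomplete, and an entry is often missing because of its value. A survey respondent may skip a question more readily when the answer is embarrassing. A sensor may fail more often in the condition it is meant to detect. This form of data *missing not at random* is called *self-censoring*.

The algorithmic theory does not yet cover it. Goel et al. (2019), answering a question of Chen (2011), learn Ising models when entries are erased independently of their values, at rates that are known or all equal. They leave distinct unknown rates as an open problem.

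We allow the unknown rate to differ both across variables and across the two values of each variable. The dependence on the value creates two obstacles. First, the rates can no longer be read off from the frequency of missing entries. For an isolated variable they are not even identifiable. Second, the corrected loss for one variable involves the rates of all the others. With wrong rates it is biased and need not be convex.

**Our contributions.** We propose `CIS` (Calibrated Interaction Screening). To our knowledge it is the first efficient algorithm for learning Ising models from self-censored samples. Suppose that the model has width $\lambda$ and that each value is recorded with probability at least $q$. Then `CIS` estimates every interaction to accuracy $\varepsilon$ from
$$e^{O(\lambda/q)}\,\varepsilon^{-2}\log n$$
samples. It needs no bound on degrees and no lower bound on correlations or edge weights. The dependence on $\varepsilon$ and $n$ is optimal, and the open problem of Goel et al. (2019) is a special case. We also recover the graph of a higher-order field from $O(\log n)$ self-censored samples. Finally, we show that two natural enlargements of the missingness model admit no comparable result.

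### 1.1 Related work

**Ising models with corrupted samples.** Bresler et al. (2008) study reconstruction under small amounts of noise. Hamilton et al. (2017) handle random erasures, with sample complexity doubly exponential in the degree. The closest work is Goel et al. (2019), who use $e^{O(\lambda/q)}\varepsilon^{-4}\log n$ samples. They correct the interaction screening loss of Vuffray et al. (2016) one factor at a time, and we use the same device. Their analysis relies on unbiased gradients, which are unavailable in our setting.

**Data missing not at random.** A variable that is correlated with an entry but does not affect its missingness is called a *shadow variable*. Using one to identify response probabilities is a known technique (D'Haultfœuille, 2010; Wang et al., 2014). Li et al. (2023) apply it to multivariate self-censoring in fixed dimension, under a completeness condition. We must find shadows from the data, and they may be arbitrarily weak. For graphs of degree $d$, one can test each candidate neighborhood on the samples where it is fully observed, as in test-wise deletion (Tu et al., 2019). This takes time $n^{\Omega(d)}$. Bhattacharyya et al. (2025) learn Gaussians under censoring rules that are available to the learner.

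**Weighting and debiasing.** Guo et al. (2024) place inverse-probability weights inside a measurement error correction to undo data-dependent selection with known probabilities. Our last step adapts the doubly robust odds ratio estimator of Tchetgen Tchetgen et al. (2010). Bennett et al. (2023) show, for conditional moment models, that a target can be well estimated although a nuisance is weakly identified. We prove a finite-sample statement of this kind for $n$ nuisances that enter multiplicatively.

### 1.2 Notations

Write $[n]=\{1,\dots,n\}$. For a vector $z$, let $z_{-i}$ omit coordinate $i$, and let $z_S=\prod_{j\in S}z_j$. For a function $G$ on $\{\pm1\}^n$, $\partial_SG$ is the mixed partial derivative of its multilinear extension. Empirical means and covariances are denoted by $\hat{\mathbb E}$ and $\widehat{\mathrm{Cov}}$, and $\|G\|=(\mathbb EG^2)^{1/2}$. When a function is fitted from data, population quantities refer to a fresh sample with that function held fixed. We write $a\lesssim b$ if $a\le e^{C\lambda/q}b$ for an absolute constant $C$, and $a=O_*(b)$ if $|a|\lesssim b$.

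## 2 Calibrated weighting for Ising models with self-censoring

### 2.1 Problem setting

Let $Z\in\{\pm1\}^n$ have the law
$$\mathbb P(Z=z)\propto\exp\Big(\sum_{i<j}A_{ij}z_iz_j+\sum_ih_iz_i\Big),$$
where $A$ is symmetric with zero diagonal. The *local field* $F_i=h_i+\sum_jA_{ij}Z_j$ satisfies
$$\mathbb P(Z_i=z\mid Z_{-i})=\frac{e^{zF_i}}{2\cosh F_i}.$$
The learner sees $N$ independent copies of $X\in\{-1,0,1\}^n$. Here $X_j=R_jZ_j$, and $R_j\in\{0,1\}$ indicates whether entry $j$ is recorded.

**Assumption 2.1 (Bounded width).** For a known $\lambda\ge1$ and all $i$, $|h_i|+\sum_j|A_{ij}|\le\lambda$.

**Assumption 2.2 (Self-censoring).** Given $Z$, the indicators $R_j$ are independent, and $\mathbb P(R_j=1\mid Z)=q_j(Z_j)$. The $2n$ numbers $q_j(\pm1)$ are unknown and lie in $[q,1]$ for a known $q>0$.

Our goal is to estimate $A$ entrywise.

### 2.2 Estimation using calibrated weights

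**Weighted interaction screening.** Let $\phi(a,x)=\cosh a-x\sinh a$. This function is affine in $x$ and equals $e^{-ax}$ at $x=\pm1$. A *weight* is a function $w_j$ with $w_j(0)=0$ and $w_j(\pm1)\in[1,1/q]$. Given weights, set $Y_j=w_j(X_j)X_j$ and
$$\hat L_i(\theta)=\hat{\mathbb E}\Big[|X_i|\,e^{-\theta_0X_i}\prod_{j\ne i}\phi(\theta_jX_i,Y_j)\Big].\tag{2.1}$$
With the true weights $w_j(z)=1/q_j(z)$, the mean of (2.1) is the interaction screening loss, up to a constant factor and a shift of the intercept. Its minimizer has $\theta_j=A_{ij}$.

**Inconsistency of the naive weights.** If missingness ignores values, one can take $w_j(\pm1)=1/\mathbb P(R_j=1)$. Under self-censoring this choice creates false edges.

**Example 2.1.** Take the path with $A_{12}=A_{23}\ne0$, $A_{13}=0$ and $h=0$. Let $q_1=q_3\equiv1$ and $q_2(z)=(1+bz)/2$, where $b\in(0,1)$. With the naive weights, the mean of $\hat L_1$ has no stationary point with $\theta_3=0$ (see Appendix D.1).

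**Our proposed estimator.** Any function $g$ of $X_{-j}$ can serve as a shadow for $j$, because the true weight satisfies $\mathbb E[(w_j(X_j)-1)g]=0$. Given a family $\mathcal G_j$ of such functions and a tolerance $\delta$, define the *strength*
$$\hat c_j=\delta+\max_{g\in\mathcal G_j}|\widehat{\mathrm{Cov}}(X_j,g)|.\tag{2.2}$$
Let $g_j$ attain the maximum. We choose the weight $w_j$ that minimizes
$$\big|\hat{\mathbb E}[w_j(X_j)-1]\big|+\big|\hat{\mathbb E}[(w_j(X_j)-1)g_j]\big|.\tag{2.3}$$

The error of this weight is of order $\delta/\hat c_j$, which may be constant. Its first-order effect on (2.1), however, is only an affine change of the $j$-th feature. The remaining bias is of order $\theta_j^2\delta/\hat c_j$. We control it by fitting over
$$\Theta_i(M)=\Big\{\theta:\ |\theta_0|\le2\lambda/q,\ \ \sum_{j\ne i}|\theta_j|\le3\lambda,\ \ |\theta_j|\le M\hat c_j\ \text{ for all }j\ne i\Big\}.\tag{2.4}$$
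On this set the total bias is of order $M\delta$.

The set must also contain the true field. With single entries as shadows, we can guarantee this for $M$ of order $\delta^{-1/2}$. Fitted vectors $\theta_i=(\theta_{i0},(\theta_{il})_{l\ne i})$ supply stronger shadows,
$$g_{ij}=X_i\,e^{-\theta_{i0}X_i}\prod_{l\ne i,j}\phi(\theta_{il}X_i,Y_l).\tag{2.5}$$
These reduce $M$ to the order of $\sqrt M$, so a few repetitions make it constant.

Finally, for $s,s'\in\{\pm1\}$ we remove both fitted fields from the pair $(i,j)$:
$$\hat S_{ij}(s,s')=\hat{\mathbb E}\Big[\mathbf 1\{X_i=s,X_j=s'\}\,e^{-s\theta_{i0}-s'\theta_{j0}}\prod_{l\ne i,j}\phi(s\theta_{il}+s'\theta_{jl},Y_l)\Big].$$
Our estimate is
$$\hat A_{ij}=\frac12\log\frac{\hat S_{ij}(1,1)+\hat S_{ij}(-1,-1)}{\hat S_{ij}(1,-1)+\hat S_{ij}(-1,1)},\tag{2.6}$$
with $\hat A_{ij}=0$ if this is undefined.

### 2.3 `CIS`: Interaction screening with repeated calibration

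> **Algorithm 1: `CIS` (Calibrated Interaction Screening)**
>
> **Input:** $N$ samples, $\lambda$, $q$, and a failure probability $\zeta\in(0,1)$.
>
> Set $\delta=\sqrt{\log(4n/\zeta)/N}$, $K=e^{C_0\lambda/q}$ and $T=\lceil\log_2\log(1/\delta)\rceil$.
>
> **For** $r=1,\dots,T$:
>
> 1. For each $j$, let $\mathcal G_j=\{X_i:i\ne j\}$. If $r>1$, add the shadows $\{g_{ij}:i\ne j\}$, built from the weights and fits of round $r-1$.
> 2. Compute $\hat c_j$ and $w_j$ from (2.2) and (2.3).
> 3. Set $M_r=K^2\delta^{-2^{-r}}$. For each $i$, obtain $\theta_i$ by $\lceil1/\delta\rceil$ Frank–Wolfe steps for $\hat L_i$ on $\Theta_i(M_r)$. Start at $0$ and use step sizes $2/(k+2)$, $k=0,1,\dots$
>
> **Output:** $\hat A$ from (2.6), using the weights and fits of round $T$.

The following is our main result. It is proved in Appendices A and B.

**Theorem 2.1.** *There are absolute constants $C_0,C$ with the following property. Let Assumptions 2.1 and 2.2 hold, and let $N\ge K^8\log(4n/\zeta)$. With probability at least $1-\zeta$, Algorithm 1 satisfies*
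$$\max_{i\ne j}|\hat A_{ij}-A_{ij}|\le e^{C\lambda/q}\sqrt{\frac{\log(4n/\zeta)}N}.$$
*On the same event, the right side also bounds $|1/w_j(z)-q_j(z)|\cdot\max_i|A_{ij}|$ for all $j$ and $z=\pm1$. The algorithm uses $O(\lambda n^2N^2)$ arithmetic operations.*

Thresholding $\hat A$ recovers the graph.

**Corollary 2.1.** *Suppose also that every nonzero $|A_{ij}|$ is at least $A_{\min}\in(0,1]$. With $e^{O(\lambda/q)}A_{\min}^{-2}\log(4n/\zeta)$ samples, the pairs with $|\hat A_{ij}|>A_{\min}/2$ are exactly the edges, with probability at least $1-\zeta$.*

**Remark 2.1.** The rate is optimal for fixed $\lambda$ and $q$, by an argument of Santhanam and Wainwright (2012). Consider the $\binom n2$ models with one edge of weight $3\varepsilon\le1$. Each has KL divergence at most $9\varepsilon^2$ from the uniform law. By Fano's inequality, even with complete samples, the worst-case probability of achieving error $\varepsilon$ is at most $(9N\varepsilon^2+\log2)/\log\binom n2$.

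### 2.4 Calibration for higher-order fields

Now let $\mathbb P(Z=z)\propto\exp(\sum_{|S|\le t}A_Sz_S)$, with $\sum_{S\ni i}|A_S|\le\lambda$ for every $i$. Two variables are adjacent if they lie in a common set $S$ with $A_S\ne0$. Call $S$ *maximal* if it is inclusion-maximal among the sets with nonzero coefficient. We use the nondegeneracy condition of Klivans and Meka (2017). The proof is in Appendix C.

**Theorem 2.2.** *Let Assumption 2.2 hold. Suppose that $|A_S|\ge A_{\min}$ for every maximal $S$ with $|S|\ge2$, where $A_{\min}\in(0,1]$ is known. The graph can be recovered with probability at least $1-\zeta$ from $N=O(A_{\min}^{-8}\log(4n/\zeta))$ samples, in expected time $O(Nn^t)$. The implicit constants depend only on $\lambda$, $q$ and $t$.*

## 3 Lower bounds for other missingness mechanisms

Keep the $R_j$ conditionally independent, but let $\mathbb P(R_j=1\mid Z)=\pi_j(Z)\in[1/4,3/4]$ depend on other entries. There are two natural ways to do so. One lets $\pi_j$ depend on $Z_j$ and one more entry. The other lets it depend only on entries other than $Z_j$, in which case the law of $Z$ is identifiable (Sadinle and Reiter, 2017).

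Let $P_{\rm edge}$ be the law of $X$ when $h=0$, the only edge has $\tanh A_{12}=1/4$, and every $\pi_j\equiv1/2$. The next theorem is proved in Appendix D.2.

**Theorem 3.1.** *Let $Z$ be uniform, so that its graph is empty.*

*(i) There is a mechanism in which $\pi_1$ depends on $(Z_1,Z_2)$, all other $\pi_j$ are constant, and $X$ has law exactly $P_{\rm edge}$.*

*(ii) Let $1\le k\le n-2$. Consider the class of mechanisms in which each $\pi_j$ depends on at most $k+1$ entries, none of them $Z_j$. For some mechanism in this class, the law of $X$ is within total variation $2^{-k}$ of $P_{\rm edge}$. Hence an algorithm that recovers the graph with probability $2/3$ under every mechanism in the class needs at least $2^k/3$ samples.*

*(iii) Such an algorithm also distinguishes a $k$-sparse parity with noise rate $1/10$ on $n-2$ uniform bits from random labels, with success probability $2/3$. The reduction uses the same number of samples and $O(n)$ extra time per sample.*

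The best known algorithms for sparse noisy parity take time $n^{\Omega(k)}$ for constant $k$ (Valiant, 2015).

## 4 Discussion and conclusions

For fixed $\lambda$ and $q$, unknown self-censoring does not change the minimax rate for estimating the interactions of an Ising model. The missingness rates of a variable are hard to learn only when all its interactions are weak. In that case an error in the rates has little effect on the estimated interactions.

**Limitations and future directions.** The factor $e^{O(\lambda/q)}$ has the same form as in Goel et al. (2019), and we do not claim that its dependence on $q$ is optimal. The exponent $8$ in Theorem 2.2 is probably loose. Our proofs also use binary variables, for which one shadow determines both rates. Larger alphabets would need several shadows per variable and are not covered here.

## Appendix A: Analysis of the calibrated weights

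In Appendices A and B, the constants hidden by $\lesssim$ and $O_*$ depend neither on $C_0$ nor on the round. We take $C_0$ large enough that $K$ dominates them.

Put $\eta_r=M_r\delta$. The assumption on $N$ gives $\delta\le K^{-4}$, so
$$\delta\le\eta_r\le1,\qquad M_{r+1}=K\sqrt{M_r},\qquad M_T\le eK^2.\tag{A.1}$$

### A.1 Preliminary lemmas

**Lemma A.1.** *Let $G$ be a function of $Z$, let $S$ be nonempty, and let $H$ be a function of $Z_{-j}$. Then*
$$\|\partial_SG\|\le e^{\lambda|S|}\sqrt{\mathrm{Var}\,G},\qquad|\mathrm{Cov}(Z_j,H)|\le\sqrt{\mathrm{Var}\,F_j}\,\|H\|,\qquad\mathrm{Cov}(Z_j,F_j)\ge\frac{\mathrm{Var}\,F_j}{\cosh^2\lambda}.$$

*Proof.* The value $\partial_SG(z)$ is a signed average of $G-\mathbb EG$ over the points obtained from $z$ by flipping subsets of $S$. Each single flip changes the probability by a factor of at most $e^{2\lambda}$. The triangle inequality gives the first claim.

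Next, $\mathrm{Cov}(Z_j,H)=\mathrm{Cov}(\tanh F_j,H)$, and the slope of $\tanh$ on $[-\lambda,\lambda]$ lies in $[\cosh^{-2}\lambda,1]$. Writing covariances with two independent copies gives the third claim and $\mathrm{Var}(\tanh F_j)\le\mathrm{Var}\,F_j$. Cauchy–Schwarz then gives the second. ∎

The next lemma allows the same data to be used in every round.

**Lemma A.2.** *With probability at least $1-\zeta$, every product function $G=\prod_jG_j(X_j)$ satisfies $|\hat{\mathbb E}G-\mathbb EG|\le\delta\|G\|_*$, where*
$$\|G\|_*=\prod_j\Big(|G_j(0)|+2\sum_{s=\pm1}|G_j(s)-G_j(0)|\Big).$$

*Proof.* There are at most $(2n)^k$ events that prescribe nonzero values for $k$ entries of $X$. By Hoeffding's inequality, all such events have empirical frequency within $\sqrt k\,\delta\le2^k\delta$ of their probability, except with probability
$$\sum_{k\ge1}2(2n)^k(\zeta/4n)^{2k}\le\zeta.$$
Write $G_j(x)=G_j(0)+\sum_{s}(G_j(s)-G_j(0))\mathbf 1\{x=s\}$ and expand the product. ∎

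We work on this event from now on. A factor $\phi(a,Y_l)$ contributes at most $\cosh a+(4/q)\sinh|a|\le e^{4|a|/q}$ to $\|\cdot\|_*$.

Split each function averaged by the algorithm according to the value of $X_i$. It becomes a sum of a bounded number of product functions. In each product the arguments $a$ have absolute values summing to at most $6\lambda$, and there are at most two other factors, each $O_*(1)$. Therefore all shadows are $O_*(1)$. Moreover, the covariances in (2.2), the averages in (2.3), the coordinates of $\nabla\hat L_i$ and the statistics $\hat S_{ij}$ are within $O_*(\delta)$ of their population versions. This holds uniformly over weights and feasible parameters.

### A.2 Accuracy of the weights

Fix a round. Define
$$\rho_j(z)=q_j(z)w_j(z)=\beta_j+\alpha_jz,\qquad\kappa_j=\max_{z=\pm1}|\rho_j(z)-1|,\qquad\bar Z_j=\mathbb E[Y_j\mid Z]=\alpha_j+\beta_jZ_j.$$
Since $0<\rho_j\le1/q$ and $\bar Z_j=\rho_j(Z_j)Z_j$,
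$$|\alpha_j|\le\min\{\beta_j,\kappa_j\},\qquad|\bar Z_j|\le1/q,\qquad|1-\bar Z_j^2|\le2\kappa_j/q.\tag{A.2}$$

**Lemma A.3.** *For every $j$:*

*(a) $|\mathrm{Cov}(Z_j,g)|\lesssim\hat c_j$ for all $g\in\mathcal G_j$;*

*(b) $\kappa_j\hat c_j\lesssim\delta$ and $\beta_j\ge1/3$;*

*(c) $\mathrm{Var}\,F_j\lesssim\hat c_j$.*

*Proof.* The function $\mathbb E[X_j\mid Z]=q_j(Z_j)Z_j$ is affine in $Z_j$, with slope $\bar q_j=(q_j(1)+q_j(-1))/2\in[q,1]$. Given $Z$, a shadow $g\in\mathcal G_j$ is independent of $X_j$. Hence $\mathrm{Cov}(X_j,g)=\bar q_j\mathrm{Cov}(Z_j,g)$. This proves (a), and also
$$\hat c_j\lesssim\delta+|\mathrm{Cov}(Z_j,g_j)|\lesssim1.\tag{A.3}$$

The true weight is feasible in (2.3) and has population objective zero. The chosen weight therefore satisfies
$$|\mathbb E[\rho_j(Z_j)-1]|+|\mathbb E[(\rho_j(Z_j)-1)g_j]|\lesssim\delta.$$
Write $\rho_j(Z_j)-1=\mu+\alpha_j(Z_j-\mathbb EZ_j)$. Then $|\mu|\lesssim\delta$ and $|\alpha_j\mathrm{Cov}(Z_j,g_j)|\lesssim\delta$. Since $\kappa_j\le|\mu|+2|\alpha_j|$ and $|\alpha_j|\le1/q$, (A.3) gives $\kappa_j\hat c_j\lesssim\delta$. Also $2\beta_j\ge\max_z\rho_j(z)\ge1-|\mu|\ge2/3$. This proves (b).

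For $i\ne j$ we have $\mathrm{Cov}(Z_j,X_i)=\bar q_i\mathrm{Cov}(Z_j,Z_i)$ and $X_i\in\mathcal G_j$. By Lemma A.1 and (a),
$$\mathrm{Var}\,F_j\lesssim\mathrm{Cov}(Z_j,F_j)\le\frac\lambda q\max_{i\ne j}|\mathrm{Cov}(Z_j,X_i)|\lesssim\hat c_j.\qquad∎$$

### A.3 The effect of inaccurate weights

**Lemma A.4.** *In round $r$, let $J\subseteq[n]$ and let $a\in\mathbb R^J$ satisfy $\|a\|_1\le6\lambda$ and $|a_l|\le2M_r\hat c_l$. For every value of $Z$,*
$$\mathbb E\Big[\prod_{l\in J}\phi(a_l,Y_l)\,\Big|\,Z\Big]=\exp\Big(-\sum_{l\in J}a_l\bar Z_l\Big)+O_*(\eta_r).$$
*The same error bound holds for each first partial derivative in $a$.*

*Proof.* Since $\phi$ is affine in its second argument, conditional independence shows that the left side equals $\prod_l\phi(a_l,\bar Z_l)$.

Fix $|x|\le1/q$ and let $\psi(u)=\phi(u,x)-e^{-ux}$. Then $\psi(0)=\psi'(0)=0$ and $\psi''-\psi=(1-x^2)e^{-ux}$. Thus
$$\psi(u)=(1-x^2)\int_0^u\sinh(u-v)e^{-vx}\,dv,$$
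which gives
$$|\psi(u)|\le|1-x^2|\,u^2e^{|u|/q},\qquad|\psi'(u)|\le|1-x^2|\,|u|\,e^{|u|/q}.$$
Both $\phi(u,x)$ and $e^{-ux}$ are bounded in absolute value by $e^{|u|/q}$, and their derivatives in $u$ by $e^{|u|/q}/q$.

Replace the factors one at a time. The two products differ by $O_*(\sum_la_l^2|1-\bar Z_l^2|)$. Their partial derivatives in $a_k$ differ by the same order plus $O_*(|a_k||1-\bar Z_k^2|)$. By (A.2) and Lemma A.3(b),
$$|a_l||1-\bar Z_l^2|\lesssim M_r\hat c_l\kappa_l\lesssim\eta_r.$$
Together with $\|a\|_1\le6\lambda$, this proves both claims. ∎

## Appendix B: Analysis of `CIS`

Write $q_i(z)=p_ie^{\tau_iz}$, where $p_i\in[q,1]$ and $|\tau_i|\le\frac12\log(1/q)$. In a given round, define
$$G_{ij}=F_i-A_{ij}Z_j,\qquad D_{ij}=G_{ij}+\tau_i-\theta_{i0}-\sum_{l\ne i,j}\theta_{il}\bar Z_l.$$
Neither depends on $Z_i$ or $Z_j$, and $|D_{ij}|\le7\lambda/q$. We prove by induction that the strengths of round $r$ satisfy
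$$|A_{ij}|\le M_r\hat c_j/3\quad\text{for all }i\ne j.\tag{I$_r$}$$

### B.1 Accuracy of the fitted fields

**Lemma B.1.** *If $(\mathrm I_r)$ holds, the fits of round $r$ satisfy $\|D_{ij}\|^2\lesssim\eta_r$ for all $i\ne j$.*

*Proof.* Fix $i$. Let $f_\theta=\theta_0+\sum_{j\ne i}\theta_j\bar Z_j$, and consider the convex function
$$\bar L(\theta)=\mathbb E\big[q_i(Z_i)e^{-Z_if_\theta}\big]=p_i\,\mathbb E\Big[\frac{\cosh(F_i+\tau_i-f_\theta)}{\cosh F_i}\Big].$$
The second expression follows by conditioning on $Z_{-i}$.

Set $\theta_j^*=A_{ij}/\beta_j$ and $\theta_0^*=h_i+\tau_i-\sum_jA_{ij}\alpha_j/\beta_j$. Then $f_{\theta^*}=F_i+\tau_i$. By $(\mathrm I_r)$, $\beta_j\ge1/3$ and $|\alpha_j|\le\beta_j$, we have $\theta^*\in\Theta_i(M_r)$. Since $\cosh x-1\ge x^2/2$,
$$\|F_i+\tau_i-f_\theta\|^2\lesssim\bar L(\theta)-\bar L(\theta^*).\tag{B.1}$$

Lemmas A.2 and A.4 give $\|\nabla\hat L_i-\nabla\bar L\|_\infty\le\xi$ on $\Theta_i(M_r)$, for some $\xi\lesssim\eta_r$. Step 3 is therefore Frank–Wolfe on $\bar L$ with inexact gradients, and we follow the usual analysis (Jaggi, 2013). The domain has $\ell_1$ diameter $B\lesssim1$. On it, the second partial derivatives of $\bar L$ are bounded by some $B'\lesssim1$.

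Let $u_k=\bar L(\theta^{(k)})-\bar L(\theta^*)-2B\xi$, and let $v$ be the vertex chosen at step $k$. By the choice of $v$ and convexity,
$$\langle\nabla\bar L(\theta^{(k)}),v-\theta^{(k)}\rangle\le\langle\nabla\bar L(\theta^{(k)}),\theta^*-\theta^{(k)}\rangle+2B\xi\le-u_k.$$
Hence
$$u_{k+1}\le\frac k{k+2}u_k+\frac{2B^2B'}{(k+2)^2},$$
and by induction $u_k\le2B^2B'/(k+2)$ for $k\ge1$. After $\lceil1/\delta\rceil$ steps, (B.1) shows that $H=F_i+\tau_i-f_{\theta_i}$ satisfies $\|H\|^2\lesssim\eta_r$.

Finally, $D_{ij}=H-(\partial_jH)Z_j+\theta_{ij}\alpha_j$. The constant $\partial_jH$ is $O_*(\|H\|)$ by Lemma A.1, and $|\theta_{ij}\alpha_j|\le M_r\hat c_j\kappa_j\lesssim\eta_r$. The claim follows because $\eta_r\le1$. ∎

### B.2 Stronger shadows from the fits

**Lemma B.2.** *Condition $(\mathrm I_r)$ holds for every $r\le T$.*

*Proof.* In round 1, Lemmas A.1 and A.3(c) and $\hat c_j\ge\delta$ give
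$$|A_{ij}|=|\partial_iF_j|\lesssim\hat c_j^{1/2}\le\delta^{-1/2}\hat c_j.$$
This implies $(\mathrm I_1)$, since $M_1=K^2\delta^{-1/2}$.

Assume $(\mathrm I_r)$. We compare the shadow $g_{ij}$ built from round $r$ with the ideal shadow $g^\circ=p_iZ_ie^{-Z_iG_{ij}}$. By Lemma A.4,
$$\mathbb E[g_{ij}\mid Z]=g^\circ e^{Z_iD_{ij}}+O_*(\eta_r).$$
By Lemma B.1, the difference $\mathbb E[g_{ij}\mid Z]-g^\circ$ has norm $O_*(\sqrt{\eta_r})$. It is a function of $Z_{-j}$.

Now let $\hat c_j$ be the strength in round $r+1$, where $g_{ij}\in\mathcal G_j$. Lemmas A.1 and A.3 give
$$|\mathrm{Cov}(Z_j,g^\circ)|\lesssim|\mathrm{Cov}(Z_j,g_{ij})|+\sqrt{\eta_r\mathrm{Var}\,F_j}\lesssim\hat c_j+\sqrt{M_r\delta\hat c_j}\lesssim\sqrt{M_r}\,\hat c_j.\tag{B.2}$$

On the other hand, $\mathbb E[g^\circ\mid Z_{-i}]=p_iZ_j\sinh(A_{ij})/\cosh F_i$. With $m=\mathbb EZ_j$,
$$\mathrm{Cov}(Z_j,g^\circ)=p_i\sinh(A_{ij})\,\mathbb E\Big[\frac{1-mZ_j}{\cosh F_i}\Big].$$
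Since $|m|\le\tanh\lambda$, we get $|A_{ij}|\lesssim|\mathrm{Cov}(Z_j,g^\circ)|$. Combining this with (B.2) and $M_{r+1}=K\sqrt{M_r}$ proves $(\mathrm I_{r+1})$. ∎

### B.3 Proof of Theorem 2.1

**Interactions.** Consider round $T$ and a pair $i\ne j$. Given the other entries of $Z$, the probability of $(Z_i,Z_j)=(s,s')$ is
$$\exp(ss'A_{ij}+sG_{ij}+s'G_{ji})/\Xi,$$
where the normalizer $\Xi$ lies in $[4e^{-2\lambda},4e^{2\lambda}]$. Put $\omega=p_ip_j/\Xi$, so that $1\lesssim\omega\lesssim1$. By Lemmas A.2 and A.4,
$$\hat S_{ij}(s,s')=e^{ss'A_{ij}}\,\mathbb E\big[\omega\,e^{sD_{ij}+s'D_{ji}}\big]+O_*(\eta_T).$$

The numerator and denominator of (2.6) therefore equal
$$2e^{\pm A_{ij}}\,\mathbb E[\omega\cosh(D_{ij}\pm D_{ji})]+O_*(\eta_T),$$
with the upper signs for the numerator. For $|x|\le14\lambda/q$ we have $\cosh x=1+O_*(x^2)$. By Lemmas B.1 and B.2, the two quantities are
$$2e^{\pm A_{ij}}\,\mathbb E[\omega]\,(1+O_*(\eta_T)).$$
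By (A.1), $\eta_T\le eK^2\delta\le eK^{-2}$, so the relative errors are below $1/2$. Taking logarithms gives $|\hat A_{ij}-A_{ij}|\lesssim K^2\delta$, which is the stated bound.

**Rates.** Since $w_j(z)\ge1$, we have $|1/w_j(z)-q_j(z)|\le\kappa_j$. By $(\mathrm I_T)$ and Lemma A.3(b), $\kappa_j|A_{ij}|\le M_T\kappa_j\hat c_j\lesssim K^2\delta$.

**Running time.** With prefix and suffix products, all shadows of a round cost $O(n^2N)$ operations, and one gradient of $\hat L_i$ costs $O(nN)$. Problem (2.3) is a linear program of constant size.

A linear function is minimized over (2.4) by sorting the coordinates and filling them greedily. This costs $O(n\log n)=O(nN)$. The resulting vertex has $O(\lambda/\delta)$ nonzero entries, because $M_r\hat c_j\ge\delta$. All rounds together thus cost $O(Tn^2N/\delta)=O(n^2N^2)$.

Each final $\theta_i$ has $O(\lambda/\delta^2)=O(\lambda N)$ nonzero entries. As $\phi(0,\cdot)=1$, each $\hat S_{ij}$ costs $O(\lambda N^2)$. ∎

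## Appendix C: Generalization to higher-order fields

We prove Theorem 2.2. Here the constants in $\lesssim$ and $O_*$ may depend on $\lambda$, $q$ and $t$ in any way. The local field is $F_i=\sum_{S\ni i}A_SZ_{S\setminus i}$, and Lemma A.1 holds with the same proof.

Set $\gamma=cA_{\min}^2$ for a sufficiently small $c=c(\lambda,q,t)$. Use two batches of $N$ samples each, with $N$ chosen so that $\delta=\sqrt{\log(4n/\zeta)/N}\le\gamma^2$. Assume the event of Lemma A.2 for the first batch.

**Calibration.** On the first batch, apply (2.2) and (2.3) with $\mathcal G_j=\{X_S:j\notin S,\ |S|<t\}$. The proofs of Lemma A.3(a) and (b) are unchanged.

Each $Z_l$ is the conditional mean of an affine function of $X_l$ with coefficients at most $1/q$ in absolute value. Hence $F_j$ is the conditional mean of a linear combination of members of $\mathcal G_j$, with coefficient $\ell_1$ norm at most $\lambda(2/q)^t$. So Lemma A.3(c) holds as well.

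If $j$ is isolated, then $\hat c_j\lesssim\delta$. Otherwise $j$ lies in a maximal $S$ with $|S|\ge2$, and $\partial_{S\setminus j}F_j=A_S$. This gives $A_{\min}^2\lesssim\mathrm{Var}\,F_j\lesssim\hat c_j$. For small $c$, the set $J=\{j:\hat c_j\ge\gamma\}$ is therefore exactly the set of non-isolated variables. On $J$ we have $\kappa_j\lesssim\delta/\gamma\le\gamma$, and in particular $\kappa_j\le1$.

**Fitting.** Fix $i\in J$. Let $f_\theta=\sum_S\theta_SZ_S$, where $S\subseteq J\setminus i$ and $|S|<t$. We minimize the convex function $L(\theta)=\mathbb E[q_i(Z_i)e^{-Z_if_\theta}]$ over $\|\theta\|_1\le2\lambda/q$. This ball contains the coefficient vector of $F_i+\tau_i$, and (B.1) holds for $L$.

We estimate gradients by sampling a term of the exponential series, as in Cesa-Bianchi et al. (2011). Draw $k\sim\mathrm{Poisson}(\|\theta\|_1)$, and draw independent sets $S_1,\dots,S_k$ with probabilities $|\theta_S|/\|\theta\|_1$. With a fresh sample from the second batch, put
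$$\hat g_S=-e^{\|\theta\|_1}X_i\,Y_U\prod_{m=1}^k\big(-X_i\,\mathrm{sign}\,\theta_{S_m}\big),\qquad U=S\triangle S_1\triangle\cdots\triangle S_k.$$
With $Z_U$ in place of $Y_U$, its mean would be $\partial L/\partial\theta_S$. We have
$$|U|\le t(k+1),\qquad|Y_U|\le q^{-|U|},\qquad\big|\mathbb E[Y_U\mid Z,U]-Z_U\big|\le2^{|U|}\max_{l\in J}\kappa_l.$$
Poisson variables have all exponential moments. So $\hat g_S$ has bias $O_*(\gamma)$ and second moment $O_*(1)$. Clipping it to $[-1/\gamma,1/\gamma]$ adds bias $O_*(\gamma)$.

Feed the clipped vectors to the exponentiated gradient algorithm (Kivinen and Warmuth, 1997). For $N$ linear losses of sup norm at most $G$, on an $\ell_1$ ball of radius $B$ in dimension $D$, its regret is $O(BG\sqrt{N\log 2D})$. By convexity and Azuma's inequality, the average iterate has excess loss $O_*(\gamma+\delta/\gamma)=O_*(\gamma)$, with probability at least $1-\zeta/n$. By (B.1), its polynomial $f$ satisfies $\|f-F_i-\tau_i\|^2\lesssim\gamma$.

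**Recovering the graph.** For nonempty $S\subseteq J\setminus i$ with $|S|<t$, compute $\hat{\mathbb E}[\partial_Sf(Y)]$ on the first batch. By Lemma A.2 and $\kappa_l\lesssim\gamma$, this is within $O_*(\gamma)$ of $\mathbb E[\partial_Sf(Z)]$. By Lemma A.1, it is then within $O_*(\sqrt\gamma)$ of $\mathbb E[\partial_SF_i]$. For small $c$ the error is below $A_{\min}/2$.

Join $i$ to every member of $S$ when the estimate has absolute value at least $A_{\min}/2$. If $S$ contains a non-neighbor of $i$, then $\partial_SF_i=0$, so no false edge is added. If $S\cup\{i\}$ is maximal, then $\partial_SF_i=A_{S\cup\{i\}}$, so $S$ passes the test. Every edge lies in a maximal set and is therefore found.

The total failure probability is at most $2\zeta$, and we replace $\zeta$ by $\zeta/2$. Each stage has expected cost $O_*(n^t)$ per sample. ∎

## Appendix D: Additional proofs

### D.1 Details for Example 2.1

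The naive weights give $Y_3=Z_3$ and $\mathbb E[Y_2\mid Z]=Z_2+b$. The mean loss is
$$\mathbb E\Big[e^{-\theta_0Z_1-\theta_3Z_1Z_3}\big(\cosh\theta_2-Z_1(Z_2+b)\sinh\theta_2\big)\Big].$$
The signs $Z_1$, $Z_1Z_2$ and $Z_2Z_3$ are independent, with means $0$, $m$ and $m$, where $m=\tanh A_{12}\ne0$.

Let $x=\tanh\theta_0$ and $y=\tanh\theta_2$. At $\theta_3=0$, the partial derivatives in $\theta_0$, $\theta_2$ and $\theta_3$ vanish exactly when
$$x(1-my)+by=0,\qquad y-m+bx=0,\qquad m-y+bmxy=0.$$
The last two equations give $bx(1+my)=0$, so $x=0$. The first then gives $y=0$, and the second gives $m=0$. This is a contradiction. ∎

### D.2 Proof of Theorem 3.1

Under $P_{\rm edge}$, the pair $(X_1,X_2)$ is independent of the other entries. For $s,s'\in\{\pm1\}$ its law is
$$\mathbb P(s,s')=\frac{1+ss'/4}{16},\qquad\mathbb P(s,0)=\mathbb P(0,s')=\frac18,\qquad\mathbb P(0,0)=\frac14.\tag{D.1}$$
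In the constructions below, every unspecified $\pi_j$ equals $1/2$.

**Part (i).** Take $\pi_1=(1+Z_1Z_2/4)/2$. Summing over the missing values gives (D.1).

**Part (ii).** Fix $S\subseteq\{3,\dots,n\}$ of size $k$, put $\chi=Z_S$, and take
$$\pi_1=\frac{1+Z_2\chi/2}2,\qquad\pi_2=\frac{1+Z_1\chi/2}2.\tag{D.2}$$
The entries $X_3,\dots,X_n$ have the same law as under $P_{\rm edge}$. Condition on them. With probability $1-2^{-k}$ some entry in $S$ is missing. In that case $\chi$ is uniform and independent of $(Z_1,Z_2)$, and averaging over $\chi$ gives (D.1).

The total variation distance is thus at most $2^{-k}$ for one sample, and at most $N2^{-k}$ for $N$ samples. Distinguishing the two graphs with success probability $2/3$ requires it to be at least $1/3$.

**Part (iii).** Let $(z,y)$ be an example with $z\in\{\pm1\}^{n-2}$ uniform. Either $y=z_S\xi$ for an independent sign $\xi$ of mean $4/5$, or $y$ is an independent uniform sign.

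Set $(Z_3,\dots,Z_n)=z$ and draw $Z_1,Z_2$ uniformly. With probability $5/8$ set $(y_1,y_2)=(y,y)$. Otherwise set $(y_1,y_2)=(\sigma,-\sigma)$ for a uniform sign $\sigma$. Let $R_1=\mathbf 1\{y_1=Z_2\}$ and $R_2=\mathbf 1\{y_2=Z_1\}$. Record each other entry independently with probability $1/2$.

In the parity case, given $Z$, the signs $y_1z_S$ and $y_2z_S$ each have mean $1/2$, and their product has mean $1/4$. They are therefore independent, and the sample follows (D.2).

In the random case, $y$ can be written as $\chi\xi$ for a hidden uniform sign $\chi$. By the calculation in part (ii), the sample then has law exactly $P_{\rm edge}$. Whether the recovered graph contains the edge $\{1,2\}$ decides between the two cases. ∎
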